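# Online Utility-Power Efficient Scheduling in Fog Networks with Buffers Within a Tight log log Factor of Clairvoyant

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ebadi and Shah-Mansouri showed that a fog network can be scheduled online within $O(1/V)$ of the optimal utility-power efficiency with average backlog $O(V)$. We replace $O(V)$ by a bound that adapts to the network. Let $B^*$ be the smallest buffer size with which any scheduler, even one that knows all future arrivals and channels, comes within $1/V$ of the optimum. For a network of fixed size with i.i.d. states and bounded arrivals and link rates, we give an online algorithm that comes within $1/V$ of the optimum without knowing the statistics. With probability at least $1-1/V$, it keeps every queue below $O(\min\{V,\ B^*\log\log V+\log^2V\})$ at all times. No Slater condition, uniqueness of multipliers or curvature condition is needed. We also prove that the factor $\log\log V$ cannot be improved in general. The training time and computation of the algorithm may be exponential in the number of nodes.

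## I. Introduction

In a fog network, wireless devices (WDs) send computation tasks to nearby Fog Nodes. Buffering lets a WD wait for a good channel and lets a Fog Node run at a steady clock rate, both of which save power. Since memory and delay are costly, it matters how much buffering near-optimal operation really requires.

Ebadi and Shah-Mansouri [1] study this question for utility-power efficiency, the throughput utility obtained per unit of power. Their main result, Theorem 3, applies Lyapunov optimization [2] to get an efficiency gap $O(1/V)$ with average backlog $O(V)$. It assumes i.i.d. states, Slater-type conditions and convergence of certain running averages.

Better trade-offs are known for problems with additional structure. Berry and Gallager [3] proved a square-root lower bound for a fading link. Neely attained it within a logarithmic factor for multi-user downlinks [4], and obtained logarithmic backlog for throughput utility [5]. For general networks with a unique Lagrange multiplier, Huang and Neely [6] obtained backlog $O(\log^2V)$ for locally polyhedral dual functions and $O(\sqrt V\log^2V)$ for locally smooth ones. The algorithms of [7], [8] learn the multiplier from samples. For a single queue, the logarithmic, square-root and linear regimes are analyzed in [9], and Qu and Varma [10] determine exact orders under arrival control. Spencer, Sudan and Xu [11] showed that knowledge of the future can reduce the average backlog of an admission-controlled queue by a logarithmic factor.

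Each of these results concerns a particular model or a particular shape of the dual function. We allow every state distribution, and compare with the smallest buffers that a clairvoyant scheduler could use on that same distribution. For networks of fixed size with i.i.d. states and bounded arrivals and rates, the contributions are the following.

- We give an online algorithm with efficiency gap at most $1/V$. With probability at least $1-1/V$, its queues never exceed $O(B^*\log\log V+\log^2V)$. They are always $O(V)$.

- We construct networks on which every online scheduler needs buffers larger than $B^*$ by a factor $\Omega(\log\log V)$, even if it knows the distribution.

- We identify a static quantity $\beta$, defined by the dual function and one covariance matrix, that determines the required buffer size up to the same factor and additive term. Under quadratic growth of the dual function it gives buffers $O(\sqrt V\log\log V)$.

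The benchmark $B^*$ is a buffer size, not an average backlog. Our gain is in the trade-off, and the algorithm is computationally much heavier than that of [1].

We take the auxiliary variables from [1], [2], the treatment of the ratio from [12], and the use of an empirical dual function from [7]. Defining a potential as a convex conjugate is standard in dual averaging [13]. The new ingredient is the Lyapunov function of Section IV-C.

Sections II and III give the model and the metrics. Section IV develops the algorithm, and Section V states its guarantees. Section VI shows that the factor is tight, and Section VII concludes. Proofs are in the Appendix.

## II. System Model

We follow [1]. There are $N$ WDs, $M$ Fog Nodes and a Fog Control Node, and slots have length $\tau$. The state $\omega(t)$ consists of the arrivals $A_i(t)\in[0,A_{\max}]$ and the channel gains $G_i^j(t)\ge0$. States are i.i.d. over slots, with an arbitrary joint distribution within a slot.

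### A. Execution Model

Fog Node $j$ runs at clock rate $f_j\in[0,f^{\max}]$. It can then execute $\mu_j=\tau f_j/L_j$ bits, at power $\kappa f_j^3$.

### B. Computation Offloading and Wireless Transmission Model

As in the algorithm of [1], the offloading indicators $\alpha_i^j$ are binary, with $\sum_j\alpha_i^j\le1$ and $\sum_i\alpha_i^j\le R$. With bandwidth $W$, power $P_i^j\in[0,P^{\max}]$ supports the rate

$$C_i^j=\min\Big\{C_{\max},\ W\tau\log_2\big(1+P_i^jG_i^j/(WN_0)\big)\Big\}.$$

The cap $C_{\max}$ does not appear in [1]. Remark 1 removes it for Rayleigh fading. With controller power $C_o>0$, the total power is

$$e=C_o+\sum_j\kappa f_j^3+\sum_{i,j}P_i^j\in[C_o,e_{\max}].$$

### C. Queueing Model

WD $i$ admits $a_i\in[0,A_i]$ bits. The queues $\Theta=(S,Q)$ start empty and obey

$$S_i(t+1)=\Big[S_i(t)-\sum_j\alpha_i^jC_i^j\Big]^++a_i,$$

$$Q_j(t+1)=[Q_j(t)-\mu_j]^++\sum_i\alpha_i^j\min\{C_i^j,S_i(t)\}.$$

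If a scheduler offers a queue more service than it can use, lowering the power or clock rate removes the excess and leaves all queues unchanged. In converse arguments we assume this has been done.

## III. Performance Metrics and Problem Formulation

A *scheduler* may base its actions on the whole state sequence, including the future, and on private randomness. It is *online* if its action in slot $t$ uses no later state.

Each utility $U_i$ is nonnegative, increasing, concave and differentiable on $[0,A_{\max}]$. Let $\bar a_i(T)$ and $\bar e(T)$ be expected averages over the first $T$ slots. The efficiency and average backlog are

$$\eta=\liminf_{T\to\infty}\frac{\sum_iU_i(\bar a_i(T))}{\bar e(T)},\qquad D=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big\{\frac{\sum_jQ_j(t)}M+\frac{\sum_iS_i(t)}N\Big\}.$$

A scheduler is *stable* if $D<\infty$. In that case $\mathbb E\,\Theta(T)$ is bounded along a subsequence. Let $\eta^*$ be the supremum of $\eta$ over stable schedulers, so that $\eta^*\le\eta_{\max}:=\sum_iU_i(A_{\max})/C_o$. Our benchmark is

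$$B^*(\varepsilon)=\inf\{B:\text{some scheduler has }\eta\ge\eta^*-\varepsilon\text{ and always keeps every queue at most }B\}.$$

Norms are Euclidean and $\log=\log_2$. Unless stated otherwise, constants in $O(\cdot)$ depend on $N$, $M$, the utilities and the hardware parameters, but not on $V$ or the state distribution.

## IV. Online Task Scheduling Algorithm

### A. Prices and the Dual Function

Add auxiliary variables $\gamma_i\in[0,A_{\max}]$ to the action $u$, and put $n=2N+M$. For a weight $w\ge1$, define the increment $d=d(\omega,u)\in\mathbb R^n$ and the reward by

$$d_i^S=a_i-\sum_j\alpha_i^jC_i^j,\qquad d_j^Q=\sum_i\alpha_i^jC_i^j-\mu_j,\qquad d_i^Z=\frac{\gamma_i-a_i}w,$$

$$r_\eta(u)=\sum_iU_i(\gamma_i)-\eta e.$$

The signed virtual queue $Z_i$ starts at zero and has increments $d_i^Z$.

Choose the unit of data so that the inflow and outflow of each queue are at most 1 per slot, and $\|d\|\le1$ even when $w=1$. Given $V\ge16$, set

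$$\delta=\frac{C_o}{6V},\qquad \Lambda=\max\{C_o,\max_iU_i'(0)\},\qquad w=\frac{50n\Lambda^2}{\delta^2}.$$

Prices $p=(p^S,p^Q,p^Z)$ range over the box

$$\mathcal P=[-2\Lambda,3\Lambda]^N\times[-\Lambda,4\Lambda]^M\times[-3w\Lambda,2w\Lambda]^N.$$

Let $J\ge1$ be the least integer such that $K=2^J$ satisfies $2^K\delta\ge2\operatorname{diam}\mathcal P$. Then $K=O(\log V)$ and $J=O(\log\log V)$. The function

$$h_\eta(\omega,p)=\max_u\{r_\eta(u)-p\cdot d(\omega,u)\}$$

is convex and 1-Lipschitz in $p$. Let $\Gamma$ bound $|r_\eta-p\cdot d|$ over all states, actions, $p\in\mathcal P$ and $\eta\in[0,\eta_{\max}]$.

### B. Estimation of the Statistics

For a large integer $k_0$, let $[\omega]$ be obtained by truncating the gains at $k_0$ and rounding all entries down to multiples of $1/k_0$. Every action at $[\omega]$ can be reproduced at $\omega$ with the same increment and no more power. Conversely, rounding loses $O(1/k_0)$ in each flow, and at gain $k_0$ every allowed rate costs power $O(1/k_0)$. We can therefore fix $k_0$ so that

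$$h_\eta(\omega,p)\le h_\eta([\omega],p)+\delta\qquad(p\in\mathcal P,\ 0\le\eta\le\eta_{\max}).\tag{1}$$

The algorithm idles for $T_0$ slots and records the empirical distribution of $[\omega]$. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for this distribution. The sample is *good* if its total variation distance from the true distribution of $[\omega]$ is at most $\delta/(2\Gamma)$.

On an alphabet of size $s$, the expected distance is at most $\sqrt{s/T_0}$. So we can fix $T_0$, independently of the distribution, such that the sample is bad with probability at most $\min\{1/V,\delta/\Gamma\}$.

***Lemma 1:*** There are $\hat\eta\in[0,\eta_{\max}]$ and $p^*$ such that $g(p)=\hat{\mathbb E}h_{\hat\eta}(\omega,p)$ has global minimum $g(p^*)=0$, and $\mathcal P$ contains the ball of radius $\Lambda$ about $p^*$. Some randomized choice among finitely many maximizers in $h_{\hat\eta}(\omega,p^*)$ has reward $r^*$ and increment $d^*$ with $\hat{\mathbb E}r^*=0$ and $\hat{\mathbb E}d^*=0$.

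Proof: Appendix A. □

We call this rule the *baseline*, and include its randomness in $\hat{\mathbb E}$. Write $r=r_{\hat\eta}$, $h=h_{\hat\eta}$, and

$$\tilde g=g+\delta,\qquad \sigma^2(z)=\hat{\mathbb E}(z\cdot d^*)^2,\qquad X(p)=h(\omega,p)-r^*+p\cdot d^*.$$

The random function $X$ is nonnegative, convex and 2-Lipschitz, with $X(p^*)=0$ and mean $g$. On $\mathcal P$, both $X$ and $\tilde g$ are at most $2^K\delta$.

Let $\beta\ge1$ be the least number such that, for all $p,q\in\mathcal P$ with $\tilde g(q)\le\tilde g(p)$,

$$\sigma^2(p-q)\Big(1+\log\frac{\tilde g(p)}{\tilde g(q)}\Big)\le\beta\,\|p-q\|\,\tilde g(p).\tag{2}$$

### C. Construction of the Lyapunov Function

The Lyapunov function will be the conjugate of a convex function of the prices. That function has two parts. The first absorbs the fluctuations of the baseline.

The set $\mathcal L=\{p\in\mathcal P:g(p)\le\delta\}$ contains the ball of radius $\delta$ about $p^*$. By John's theorem [14], it contains an ellipsoid whose dilation by $n$ about its center contains $\mathcal L$. Let $\mathbf e_i$ be the orthonormal axes of this ellipsoid, and write its semi-axis lengths as $\varrho_i\delta/(2n)$. We may order them so that $\varrho_1\ge\dots\ge\varrho_n\ge2$. Put $y_i(p)=\mathbf e_i\cdot(p-p^*)$.

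Split $\{1,\dots,n\}$ into *clusters* by cutting wherever $\varrho_i>K^2\varrho_{i+1}$. For a cluster $I$, let $\varrho^+$ and $\varrho^-$ be its largest and smallest $\varrho_i$, so that $\varrho^+/\varrho^-\le2^{2nJ}$. Define the Lipschitz envelopes

$$H_k(p)=\min_{q\in\mathcal P}\{s_k\tilde g(q)+\|p-q\|\},\qquad s_k=2^{2^k-1}\varrho^+,\qquad 0\le k\le J,$$

and the constant $H_{J+1}=2s_J\delta$. Let $c_{k,l}=2^{-k/2}$ if $l\le J$, and $c_{k,l}=2^{-k}$ otherwise. Set

$$\begin{aligned}\Psi_I={}&\beta\sum_{i\in I}\sum_{l=0}^{2nJ}\big\|(y_i,2^{-l}H_0)\big\|+\beta\sum_{k=0}^J\sum_{l=0}^{2^k}c_{k,l}\big\|(H_k,2^{-l}H_{k+1})\big\|\\&+\sum_{k=0}^J\sum_{l=0}^K\big\|(H_k,2^ls_k\delta)\big\|.\end{aligned}\tag{3}$$

Let $\Psi_1=C_1\sum_I\Psi_I$, with $C_1$ as in Lemma 2 below. The first sum in (3) is flat along rays on which $y_i$ and $H_0$ scale together. The second supplies the missing curvature through a chain of only $J+1$ envelopes. The third handles large changes of price.

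The second part lets the scheduler depart from the baseline without overshooting. For $\ell\in\{\delta,2\delta,\dots,2^{K-1}\delta\}$, define $\phi_\ell$ by $\phi_\ell(0)=0$ and $\phi_\ell'(s)=\min\{1,(s-\ell/2)^+/(2\ell)\}$. Put

$$F_{\ell,k}(p)=\min_{q\in\mathbb R^n}\big\{2^k\hat{\mathbb E}\phi_\ell(X(q))+4\|p-q\|\big\},\qquad \Psi_2=2^{11}n^2\sum_\ell\sum_{k=0}^KF_{\ell,k}.$$

Each $H_k$ is positive, convex and 1-Lipschitz. Hence every norm in (3) is convex and $\sqrt2$-Lipschitz. Each $F_{\ell,k}$ is convex and 4-Lipschitz, and $\sum c_{k,l}\le5(J+1)$. Thus, for some $C_2$ depending only on $n$,

$$\Psi_1+\Psi_2\text{ is convex and }C_2(\beta J+K^2)\text{-Lipschitz}.\tag{4}$$

For a convex $F$ with subgradient $\xi$ at $p$, write

$$\mathcal D_F(v)=F(p+v)-F(p)-\xi\cdot v,\qquad \mathcal D_F^*(d)=\sup_{v:\,p+v\in\mathcal P}\{v\cdot d-\mathcal D_F(v)\}.$$

A subgradient of a sum of finite convex functions is a sum of subgradients of the terms [15]. So $\mathcal D_F$ splits into nonnegative contributions from the terms. The next two lemmas hold for every $p\in\mathcal P$ and every choice of subgradient.

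***Lemma 2:*** For a suitable $C_1$ depending only on $n$, we have $\hat{\mathbb E}\,\mathcal D_{\Psi_1}^*(d^*)\le\tilde g(p)/16$.

Proof: Appendix B. □

***Lemma 3:*** We have

$$\hat{\mathbb E}\max_u\big\{r-r^*-p\cdot(d-d^*)-\mathcal D_{\Psi_2}^*(d-d^*)\big\}\ge\frac{g(p)}{16}-\frac{3\delta}8.$$

Proof: Appendix C. □

### D. Decision in Each Slot

For a function $\Psi$ on $\mathcal P$, let $b$ be the largest of its Lipschitz constants in the coordinates $p_i^S$ and $p_j^Q$. Take $\Psi=\Psi_1+\Psi_2$ or $\Psi=\|p\|^2/(2\delta)$, whichever has the smaller $b$. By (4),

$$b\le\min\{4\Lambda/\delta,\ C_2(\beta J+K^2)\}.\tag{5}$$

Define

$$\Phi(x)=\max_{p\in\mathcal P}\{p\cdot x-\Psi(p)\},\qquad x(t)=\big(\Theta(t)-(b+1)\mathbf 1,\ Z(t)\big).$$

In each slot $t\ge T_0$, the Fog Control Node observes $\omega(t)$ and minimizes the exact drift-plus-penalty:

$$\min_u\ \Phi\big(x(t)+d(\omega(t),u)\big)-\Phi(x(t))-r(u).\tag{6}$$

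***Lemma 4:*** For every sample, all actual queues stay in $[0,2b+1]$ and $Z$ stays bounded. Conditional on any good sample, $\liminf_T\frac1T\sum_{t<T}\mathbb E\,r(t)\ge-2\delta$.

Proof: Appendix D. □

## V. Long-Term Theoretical Performance Analysis

Lemma 4 and (5) bound the queues in terms of $\beta$. The next lemma shows that $\beta$ also limits every clairvoyant scheduler.

***Lemma 5:*** For a good sample, $|\hat\eta-\eta^*|\le2\delta/C_o$ and $\beta\le C_3(B^*(1/V)+K)$, where $C_3$ depends only on $n$ and $e_{\max}/C_o$.

Proof: Appendix E. □

***Theorem 1:*** In the model of Sections II and III, for every i.i.d. state distribution and every $V\ge16$, the online algorithm satisfies the following.

*1) Its utility-power efficiency is $\eta\ge\eta^*-1/V$.*

*2) Every queue is always $O(V)$. With probability at least $1-1/V$,*

$$\sup_{t,i,j}\max\{S_i(t),Q_j(t)\}=O\big(B^*(1/V)\log\log V+\log^2V\big).\tag{7}$$

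*3) Its average backlog is $D=O\big(\min\{V,\ B^*(1/V)\log\log V+\log^2V\}\big)$.*

Proof: Appendix F. □

Theorem 1 contains the $[O(1/V),O(V)]$ trade-off, and improves on it whenever $B^*(1/V)=o(V/\log\log V)$. For example, consider the type of growth condition under which [6] obtains $O(\sqrt V\log^2V)$.

***Corollary 1:*** Suppose there are $c>0$ and $p^\circ$ such that $\mathbb E\,h_{\eta^*}(\omega,p)\ge c\|(p^S,p^Q)-p^\circ\|^2$ on $\mathcal P$. Then the bounds in (7) and on $D$ can be replaced by $O(\sqrt V\log\log V)$, with a constant that also depends on $c$.

Proof: Appendix F. □

*Remark 1:* Suppose rates are uncapped, and fading is Rayleigh with a known bound on the mean gains. The algorithm can impose its own cap $C_{\max}=O(\log\log V)$, chosen so that $4\Lambda\sum_{i,j}(C_i^j-C_{\max})^+$ has mean at most $\delta$ at full power. In Appendix E, the rates of a competing scheduler are constrained only through (13). Adding this quantity to $\iota(t)$ there raises its mean to at most $3\delta$, which the final constants allow. Part 1 and (7) then hold against uncapped schedulers, with additive term $O(\log^2V\log\log V)$ because the data unit grows with the cap.

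## VI. Evaluation

We evaluate the bound analytically, on a family of networks with one WD and one Fog Node. Take $A(t)=1$, $U(a)=a$, $\mu=f\in[0,1/2]$, $P\in[0,1]$, and

$$C=\min\{1,\log(1+PG)\},\qquad e=1+f^3+P.$$

Only the channel distribution varies within the family. For $B=2^m$, it is as follows.

- With probability $1/2$, the channel has *level* 0 and gain $B^2$.
- For each $k=1,\dots,m$, with probability $1/B$ it has level $k$ and gain $B/2^k$.
- Otherwise it has level $\infty$ and gain 0.

***Theorem 2:*** Let $m$ be sufficiently large and $V=B^2/5$. Then $B^*(1/V)\le B+1$. However, every stable online scheduler with $\eta\ge\eta^*-1/V$ has

$$\sup_tQ(t)>\frac{B\ln\ln B}{2400}$$

with probability greater than $1/2$, even if it knows the distribution.

Proof: Appendix G. □

Here $B=\sqrt{5V}$ dominates $\log^2V$. Hence the factor $\log\log V$ in (7) cannot be replaced by $o(\log\log V)$ for any online algorithm.

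## VII. Conclusions

For fog networks of fixed size with i.i.d. states and bounded arrivals and rates, online scheduling matches the buffer size of clairvoyant scheduling up to a factor $O(\log\log V)$ and an additive $O(\log^2V)$. The factor is optimal in the worst case over distributions. We have not shown that the additive term is necessary, or that the guarantee can be attained in time polynomial in the network size.

## VIII. Appendix

### A. Proof of Lemma 1

With $\theta_i=p_i^Z/w$,

$$r_\eta-p\cdot d=\sum_i[U_i(\gamma_i)-\theta_i\gamma_i]+\sum_i(\theta_i-p_i^S)a_i+\sum_{i,j}(p_i^S-p_j^Q)\alpha_i^jC_i^j+\sum_jp_j^Q\mu_j-\eta e.$$

The maximum of the first sum is nonincreasing in $\theta_i$, and constant for $\theta_i\ge\Lambda$. The maximum of the rest is a nondecreasing function of $(\theta_i-p_i^S)^+$, $(p_i^S-p_j^Q)^+$ and $(p_j^Q)^+$. So clipping every $\theta_i,p_i^S,p_j^Q$ to $[0,\Lambda]$ does not increase $h_\eta$. Thus $\hat{\mathbb E}h_\eta$ has a global minimizer in $\mathcal P$ at distance at least $\Lambda$ from the boundary.

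The minimum value is continuous in $\eta$. It is nonnegative at $\eta=0$, by idling, and nonpositive at $\eta_{\max}$, by taking $p=0$. Let $\hat\eta$ be a zero and $p^*$ a corresponding minimizer as above.

The subdifferential of a maximum over a compact family of affine functions is the convex hull of the active slopes [15]. Hence $0\in\partial g(p^*)$ gives a finite mixture of maximizers with $\hat{\mathbb E}d^*=0$. Then $\hat{\mathbb E}r^*=g(p^*)=0$.

### B. Proof of Lemma 2

In this proof, $\lesssim$ and $\gtrsim$ hide constants depending only on $n$. Coordinates refer to the basis $\mathbf e_i$, and $z_I$ is the projection of $z$ on the axes in $I$.

*Step 1: Basic bounds.* For $p\in\mathcal P$, convexity gives $p^*+(\delta/\tilde g(p))(p-p^*)\in\mathcal L$. The width of $\mathcal L$ along $\mathbf e_i$ is at most $\varrho_i\delta$. Applying (2) to the two ends of the $i$th axis of the ellipsoid gives $\sigma^2(\mathbf e_i)\le2n\beta/\varrho_i$. Therefore

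$$|y_i(p)|\le\varrho_i\tilde g(p),\qquad \sigma^2(z)\le2n^2\beta\sum_i z_i^2/\varrho_i.\tag{8}$$

Fix a cluster $I$. For $i\in I$ and $q\in\mathcal P$, (8) gives $|y_i(p)|\le\varrho^+\tilde g(q)+\|p-q\|$. So, on $\mathcal P$,

$$|y_i|\le H_0\le\varrho^+\tilde g,\qquad H_k\le H_{k+1}\le2^{2^k}H_k,\qquad s_k\delta\le H_k\le2^Ks_k\delta\tag{9}$$

for $0\le k\le J$. For the middle inequality at $k=J$, note that $H_J\le s_J\delta+\operatorname{diam}\mathcal P\le2s_J\delta$.

*Step 2: The radial direction.* Evaluate $y$, $\tilde g$ and $H_k$ at $p$. We claim that

$$\sigma^2(y_I)\lesssim\beta\tilde g\,2^{-k}H_k\qquad(0\le k\le J).\tag{10}$$

For $i\in I$ we have $y_i^2/\varrho_i\le\min\{\tilde gH_0,\ \varrho^+\tilde g^2,\ H_k^2/\varrho^-\}$. Since $2^k\le K$, (8) proves (10) unless

$$H_k<2^kH_0\quad\text{and}\quad\varrho^-\tilde g/K<H_k<K\varrho^+\tilde g.$$

In that case let $q$ attain the minimum defining $H_k$, and put $z=p-q$. Then $\|z\|\le H_k$ and

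$$\tilde g(q)\le H_k/s_k\le2^{k+1-2^k}\tilde g\le\tilde g.$$

The factor in parentheses in (2) is thus at least $2^k-k\ge2^{k-1}$, so $\sigma^2(z)\le2\beta\tilde g\,2^{-k}H_k$.

For $i\notin I$, either $\varrho_i>K^2\varrho^+$ or $\varrho_i<\varrho^-/K^2$. In both cases

$$z_i^2/\varrho_i\le\min\{H_k^2/\varrho_i,\ 4\varrho_i\tilde g^2\}\le4\tilde gH_k/K.$$

For $i\in I$,

$$y_i(q)^2/\varrho_i\le\varrho^+\tilde g(q)^2\le2^{1-2^k}H_k\tilde g\le2^{-k}H_k\tilde g.$$

Since $y_I=z-z_{I^c}+y_I(q)$, claim (10) follows from (8) and the triangle inequality for $\sigma$.

*Step 3: Curvature.* We show that whenever $p+v\in\mathcal P$, there is a decomposition $v_I=v'+v''$ with

$$\mathcal D_{\Psi_I}(v)\gtrsim\sigma^2(v')/\tilde g+\|v''\|.\tag{11}$$

Consider one norm in (3), with argument $\mathbf a\in\mathbb R^2$ at $p$ and $\mathbf a'$ at $p+v$. Each entry is either affine, or positive and convex. So every subgradient satisfies $\xi\cdot v\le\mathbf a\cdot(\mathbf a'-\mathbf a)/\|\mathbf a\|$. Using $1-\cos\ge\frac12\sin^2$, this norm contributes at least

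$$\|\mathbf a'\|-\frac{\mathbf a\cdot\mathbf a'}{\|\mathbf a\|}\ge\frac{\det(\mathbf a,\mathbf a')^2}{2\|\mathbf a\|^2\|\mathbf a'\|}\tag{12}$$

times its weight. Write $H_k(p+v)=(1+\nu_k)H_k$, so that $\nu_{J+1}=0$.

Suppose first that some $\nu_k>1$. In the third sum of (3), choose $l$ with $H_k/2<2^ls_k\delta\le H_k$. By (12), this term contributes $\gtrsim H_k(p+v)$. By (9), $|v_i|\le2H_k(p+v)$ for $i\in I$. So (11) holds with $v'=0$.

Now suppose that all $\nu_k\le1$, and put $o=v_I-\nu_0y_I$. For $i\in I$, take the largest $l$ such that $b_i:=2^{-l}H_0\ge\min\{H_0,\varrho_i\tilde g\}$. By (8) and (9), $0\le l\le2nJ$ and $|y_i|\le b_i\le2\varrho_i\tilde g$.

The corresponding term of the first sum has $\mathbf a=(y_i,b_i)$ and $\mathbf a'=(1+\nu_0)\mathbf a+(o_i,0)$. It contributes $\gtrsim\beta\min\{o_i^2/b_i,|o_i|\}$. Let $v''$ consist of the coordinates of $o$ with $|o_i|>b_i$. By (8) and $\beta\ge1$, the first sum contributes

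$$\gtrsim\sigma^2(o-v'')/\tilde g+\|v''\|.$$

In the second sum take $l_k=\lfloor\log(H_{k+1}/H_k)\rfloor\le2^k$. By (12), these terms contribute $\gtrsim E$, where

$$E=\beta\sum_{k=0}^Jc_{k,l_k}H_k(\nu_k-\nu_{k+1})^2.$$

Since $\nu_0=\sum_k(\nu_k-\nu_{k+1})$, the Cauchy–Schwarz inequality gives

$$\frac{\nu_0^2\sigma^2(y_I)}{\tilde g}\le E\sum_{k=0}^J\frac{\sigma^2(y_I)}{\beta\tilde g\,c_{k,l_k}H_k}.$$

We bound the last sum using (10). Let $k_1$ be the first index with $l_{k_1}>J$, or $k_1=\infty$ if there is none.

- For $k<k_1$, the $k$th term is $\lesssim2^{-k/2}$.
- For $k=k_1$, it is $\lesssim1$.
- For $k>k_1$, we have $H_k\ge2^JH_0$, so it is $\lesssim2^{k-J}$.

The sum is therefore $\lesssim1$. This proves (11) with $v'=o-v''+\nu_0y_I$.

*Step 4: Conclusion.* Choose $C_1$ so that $C_1\mathcal D_{\Psi_I}(v)\ge4n^2\sigma^2(v')/\tilde g+\|v''\|$. Let $\Sigma=\hat{\mathbb E}\,d^*d^{*\top}$, with pseudoinverse $\Sigma^+$. Since $\|d^*\|\le1$ and $d^*$ lies in the range of $\Sigma$,

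$$v_I\cdot d^*-C_1\mathcal D_{\Psi_I}(v)\le v'\cdot d^*-\frac{4n^2\sigma^2(v')}{\tilde g}\le\frac{\tilde g}{16n^2}\,d^{*\top}\Sigma^+d^*.$$

Sum over the at most $n$ clusters, take the supremum over $v$, and use $\hat{\mathbb E}\,d^{*\top}\Sigma^+d^*\le n$.

### C. Proof of Lemma 3

Let $\Xi$ be the maximum in the lemma. Choosing the baseline action shows that $\Xi\ge0$. Write $X=X(p)$ and $g=g(p)$. Define

$$\mathcal E_\ell=\{\ell<X\le2\ell\},\qquad \pi_\ell=\hat{\mathbb P}(\mathcal E_\ell),\qquad \bar\pi_\ell=\hat{\mathbb P}(X>\ell/2).$$

Call $\ell$ *regular* if $\bar\pi_\ell>2^{-K}$ and $\pi_\ell\ge\bar\pi_\ell/16$. We have $\sum_\ell\ell\pi_\ell\ge(g-\delta)/2$, $\sum_\ell\ell\bar\pi_\ell\le4g$ and $\sum_\ell\ell2^{-K}\le\delta$. Hence

$$\sum_{\ell\text{ regular}}\ell\pi_\ell\ge g/4-3\delta/2.$$

It suffices to show that $\hat{\mathbb P}(\Xi\ge\ell/2\mid\mathcal E_\ell)\ge1/2$ for each regular $\ell$.

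Fix such an $\ell$, and choose $k$ with $2^{-k-1}<\bar\pi_\ell\le2^{-k}$. Put $f=2^k\hat{\mathbb E}\phi_\ell(X(\cdot))$ and $F=F_{\ell,k}$. Every subgradient of $f$ at $p$ has the form

$$\xi=-2^k\hat{\mathbb E}[\phi_\ell'(X)\zeta],\qquad\zeta=d-d^*,$$

where $d$ comes from a finite mixture of maximizers in $h(\omega,p)$. In particular $\|\xi\|\le2$, so $F(p)=f(p)$. As $F\le f$, the given subgradient of $F$ is a subgradient of $f$. Fix the mixture that represents it.

Let $\psi_0(s)=s^2/\ell$ for $|s|\le\ell/2$, and $\psi_0(s)=|s|-\ell/4$ otherwise. The function $\psi(v)=\hat{\mathbb E}[\psi_0(\zeta\cdot v)\mid\mathcal E_\ell]$ is even, convex and 2-Lipschitz.

We have $X(p+v)\ge X-\zeta\cdot v$. Also, $\phi_\ell$ is convex and nondecreasing, with second derivative $1/(2\ell)$ on $(\ell/2,5\ell/2)$. Consequently

$$\phi_\ell(X(p+v))\ge\phi_\ell(X)-\phi_\ell'(X)\,\zeta\cdot v+\tfrac14\psi_0(\zeta\cdot v)\mathbf 1_{\mathcal E_\ell}.$$

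Since $2^k\pi_\ell\ge1/32$, this gives $\mathcal D_f\ge\psi/128$. Therefore

$$\mathcal D_F(v)\ge\inf_z\{\mathcal D_f(z)+2\|v-z\|\}\ge\psi(v)/128,$$

and $\mathcal D_{\Psi_2}\ge16n^2\psi$.

Work in the span of the values of $\zeta$ on $\mathcal E_\ell$, since orthogonal components affect neither $\psi$ nor $\zeta\cdot v$. There the set $\mathcal V=\{v:16n^2\psi(v)\le\ell\}$ is a symmetric convex body. Choose a basis $v_1,\dots,v_{n'}$ in $\mathcal V$ of maximal absolute determinant (an Auerbach basis). By Cramer's rule, each point of $\mathcal V$ has coefficients in $[-1,1]$ in this basis.

Jensen's inequality gives $\hat{\mathbb E}[|\zeta\cdot v_i|\mid\mathcal E_\ell]\le\ell/(4n)$. By Markov's inequality, with conditional probability at least $1/2$,

$$\sup_{v\in\mathcal V}\zeta\cdot v\le\sum_i|\zeta\cdot v_i|\le\ell/2.$$

If $\lambda=16n^2\psi(v)/\ell>1$, then $v/\lambda\in\mathcal V$. On the same event, this gives $\zeta\cdot v\le\lambda\ell/2\le\mathcal D_{\Psi_2}(v)$. Hence on this event $\mathcal D_{\Psi_2}^*(\zeta)\le\ell/2$, and $\Xi\ge X-\ell/2\ge\ell/2$.

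### D. Proof of Lemma 4

*Boundedness.* The subgradients of $\Phi$ at $x$ are the maximizing prices. If a coordinate of $x$ exceeds the corresponding Lipschitz constant of $\Psi$, that price is at the top of its interval. If it is below the negative of that constant, the price is at the bottom.

View the flows as a chain: $\gamma_i$ enters $Z_i$, $a_i$ goes from $Z_i$ to $S_i$, offloading goes from $S_i$ to $Q_j$, and $\mu_j$ leaves $Q_j$. Per unit of flow, the top prices along the chain are $2\Lambda,3\Lambda,4\Lambda$, and the bottom prices are $-3\Lambda,-2\Lambda,-\Lambda$. The marginal utility is at most $\Lambda$.

Suppose a coordinate of $x+d$ exceeds its Lipschitz constant and has positive inflow. Reducing that flow by a small $s>0$ lowers the objective (6) by at least $\Lambda s$. The same holds for a positive outflow from a coordinate below the negative of its constant. So neither occurs at a minimizer.

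Thus an actual queue with positive inflow ends the slot at most at $2b+1$. One with positive outflow ends it at least at 1. As the inflow is at most 1, that outflow was available at the start of the slot. By induction, $x(t+1)=x(t)+d$, the actual queues lie in $[0,2b+1]$, and $Z$ is bounded.

*Reward.* Fix $x$ and a maximizing price $p$. There is $\xi\in\partial\Psi(p)$ with $(x-\xi)\cdot v\le0$ whenever $p+v\in\mathcal P$. Hence

$$\Phi(x+d)-\Phi(x)\le p\cdot d+\mathcal D_\Psi^*(d).$$

Let $\Upsilon(\omega)=\max_u\{r-\Phi(x+d)+\Phi(x)\}$, and recall that $\hat{\mathbb E}(r^*-p\cdot d^*)=0$.

If $\Psi=\Psi_1+\Psi_2$, then $\mathcal D_\Psi^*(d)\le\mathcal D_{\Psi_1}^*(d^*)+\mathcal D_{\Psi_2}^*(d-d^*)$. Lemmas 2 and 3 give

$$\hat{\mathbb E}\Upsilon\ge\frac{g(p)}{16}-\frac{3\delta}8-\frac{\tilde g(p)}{16}\ge-\delta.$$

If $\Psi$ is quadratic, then $\mathcal D_\Psi^*(d^*)\le\delta/2$, and the baseline gives the same bound.

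Finally, $\Upsilon(\omega)\ge\Upsilon([\omega])$ and $|\Upsilon|\le\Gamma$. For a good sample, it follows that $\mathbb E\Upsilon\ge-2\delta$ for every $x$. Summing over slots proves the claim, because $\Phi(x(t))$ is bounded.

### E. Proof of Lemma 5

Fix a good sample. The scheduler (6) built from it is stable, and its averages of $\gamma_i$ and $a_i$ differ by $o(1)$ because $Z$ is bounded. Lemma 4 and Jensen's inequality give $\eta^*\ge\hat\eta-2\delta/C_o$.

Now consider any stable scheduler over a horizon $T'$, and set $\gamma_i=\bar a_i(T')$ in all slots. The expected sum of its increments is then $(\mathbb E\,\Theta(T'),0)$.

Couple its states with i.i.d. states $\hat\omega(t)$ from the empirical distribution, so that $\hat\omega(t)\ne[\omega(t)]$ has probability at most $\delta/(2\Gamma)$. Put $\iota(t)=\delta+2\Gamma\mathbf 1\{\hat\omega(t)\ne[\omega(t)]\}$, which has mean at most $2\delta$. By (1),

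$$\rho_t(p):=h(\hat\omega(t),p)+\iota(t)-r(t)+p\cdot d(t)\ge0\qquad(p\in\mathcal P).\tag{13}$$

Averaging (13) at $p^*$, along horizons on which $\mathbb E\,\Theta(T')$ is bounded, gives $\eta^*\le\hat\eta+2\delta/C_o$.

Suppose next that the scheduler has buffers $B$ and $\eta\ge\eta^*-1/V\ge\hat\eta-8\delta/C_o$. With $C_0=11e_{\max}/C_o$, we get

$$\limsup_{T'\to\infty}\frac1{T'}\sum_{t<T'}\mathbb E\rho_t(q)\le C_0\tilde g(q)\qquad(q\in\mathcal P).\tag{14}$$

Take $p\ne q$ as in (2). Put $z=p-q$ and $m=1+\log(\tilde g(p)/\tilde g(q))\le K+1$.

If $\|z\|>w\delta$, we use $\sigma^2(z)\le25n\Lambda^2$ and $m\le2\tilde g(p)/\delta$. By the choice of $w$, these give $m\sigma^2(z)\le\|z\|\tilde g(p)$.

So assume $\|z\|\le w\delta$, which implies $|z^Z\cdot d^Z|\le\delta$. The variables $Y_t=h(\hat\omega(t),q)-h(\hat\omega(t),p)$ are i.i.d., with $|Y_t|\le\|z\|$ and mean at least $-g(p)$. On any block of $T$ slots, (13) gives

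$$\sum\rho_t(q)\ge\Big(\sum[\rho_t(q)-\rho_t(p)]\Big)^+=\Big(\sum[Y_t-z\cdot d(t)]\Big)^+.$$

Over the block, the actual queues change by at most $\sqrt nB$ in norm. Let $\mathcal S_T$ be the centered sum of $T$ of the $Y_t$. Averaging over blocks and using (14),

$$\mathbb E\big(\mathcal S_T-T\tilde g(p)-\sqrt nB\|z\|\big)^+\le C_0T\tilde g(q).\tag{15}$$

Let $v=\operatorname{Var}Y_t$, $k=\lceil m/6\rceil$ and $\lambda=(2+32\sqrt nB/k)\|z\|$. We claim that

$$v\le2^{12}C_0\lambda\tilde g(p).\tag{16}$$

We may assume $v\ge64\lambda\tilde g(p)$. Put $T_1=\lceil\lambda^2/v\rceil\le2\lambda^2/v$ and $s^2=T_1v\ge\lambda^2$.

The centered summands are bounded by $\lambda$, so $\mathbb E\mathcal S_{T_1}^4\le4s^4$. Hölder's inequality gives $\mathbb E|\mathcal S_{T_1}|\ge s/2$, and hence $\mathbb E\mathcal S_{T_1}^+\ge s/4$. The Cauchy–Schwarz inequality then gives $\mathbb P(\mathcal S_{T_1}\ge s/8)\ge2^{-6}$.

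For $T=kT_1$, independence yields $\mathbb P(\mathcal S_T\ge k\lambda/8)\ge2^{-6k}$. Each subtracted term in (15) is at most $k\lambda/32$. So

$$2^{-6k}\,\frac{k\lambda}{16}\le C_0\,\frac{2k\lambda^2}v\,\tilde g(q).$$

Since $2^{6k}\le128\tilde g(p)/\tilde g(q)$, this proves (16).

Finally, $z\cdot d^*=Y+X(p)-X(q)$, where $Y$ is distributed as $Y_t$. Also $|X(p)-X(q)|\le\min\{2\|z\|,X(p)+X(q)\}$. As $z\cdot d^*$ has mean zero,

$$\sigma^2(z)\le2v+8\|z\|\tilde g(p).$$

With (16), this gives $m\sigma^2(z)\le C_3(B+K)\|z\|\tilde g(p)$. Taking the infimum over admissible $B$ completes the proof.

### F. Proof of Theorem 1 and Corollary 1

Put $\eta'=(\eta^*-3\delta/C_o)^+$. For a good sample, $\eta'\le\hat\eta$ by Lemma 5. Lemma 4 then shows that the long-run expected average of $r_{\eta'}$ is at least $-2\delta$. Bad samples have probability at most $\delta/\Gamma$, and $r_{\eta'}\ge-\Gamma$ always.

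There are finitely many samples, so $Z$ is uniformly bounded. By Jensen's inequality,

$$\liminf_{T\to\infty}\Big[\sum_iU_i(\bar a_i(T))-\eta'\bar e(T)\Big]\ge-3\delta.$$

Thus $\eta\ge\eta^*-6\delta/C_o=\eta^*-1/V$, which is part 1.

Part 2 follows from (5) and Lemmas 4 and 5. Bad samples contribute at most $O(V)/V$ to $D$, which gives part 3.

For the corollary, take a good sample. By (1) and Lemma 5, $\mathbb E\,h_{\eta^*}(\omega,p)=O(\tilde g(p))$ on $\mathcal P$. For $p,q$ as in (2) and $z=p-q$, the growth condition therefore gives $\|(z^S,z^Q)\|=O(\sqrt{\tilde g(p)})$.

Pairs with $\|z\|>w\delta$ were handled in Appendix E. For the others,

$$\sigma^2(z)\le\|z\|\big(\|(z^S,z^Q)\|+\delta\big)=O\big(\|z\|\sqrt{\tilde g(p)}\big).$$

Since $(1+\log(s/\delta))/\sqrt s=O(\delta^{-1/2})$ for $s\ge\delta$, we obtain $\beta=O(\sqrt V)$. Now apply (5) and Lemma 4.

### G. Proof of Theorem 2

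For $0\le\mu\le1/2$,

$$\mu-\tfrac49(1+\mu^3)\le-\tfrac23\big(\tfrac12-\mu\big).\tag{17}$$

Hence $\eta^*\le4/9$. Sending $x\in[0,1]$ bits at gain $G$ requires power $(2^x-1)/G$, which lies between $x\ln2/G$ and $1/G$.

*A clairvoyant scheduler.* For $0\le k\le m$, let $\xi_t^k=\frac12-\mathbf 1\{\text{slot }t\text{ has level at most }k\}$, which has mean $-k/B$. Call an interval *$k$-deficient* if the sum of $\xi_t^k$ over it is at least $B$.

Set $o(t)=1$ if slot $t$ has level 0, or has a level $k\in\{1,\dots,m\}$ and lies in a $(k-1)$-deficient interval. Otherwise set $o(t)=0$. Set $\mu(t)=0$ if $t$ lies in an $m$-deficient interval, and $\mu(t)=1/2$ otherwise.

On every interval, $\sum(\mu-o)<B$. This is clear if the interval is $m$-deficient. Otherwise let $k$ be the least index for which it is not $k$-deficient. All its slots of level at most $k$ have $o=1$, so $\sum(\mu-o)\le\sum\xi^k<B$.

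Consequently the recursion $Y(0)=0$, $Y(t+1)=[Y(t)+\mu(t)-o(t)]^+$ stays below $B$. Offer the rate

$$x(t)=Y(t)+\mu(t)-Y(t+1)\in[0,o(t)],$$

and admit $a(t)=x(t+1)$. Then $S(t)\le1$, and induction gives $Q(t)\le B+\frac12-Y(t)$. The long-run averages of $a$ and $\mu$ agree.

If $t$ lies in a $k$-deficient interval, some sum of $\xi^k$ ending at $t-1$ or starting at $t+1$ is at least $B/4$. This last event is independent of slot $t$. Hoeffding's lemma gives $\mathbb E\exp(8k\xi^k/B)\le1$. By the maximal inequality for nonnegative supermartingales, the event has probability at most $2\exp(-2k)\le2\cdot4^{-k}$.

The throughput is therefore at least $\frac12-B^{-2}$, and the mean transmit power is at most

$$\frac1{2B^2}+\sum_{k\ge1}\frac1B\cdot\frac{2^k}B\cdot2\cdot4^{1-k}=\frac{17}{2B^2}.$$

It follows that $\eta\ge4/9-5/B^2\ge\eta^*-1/V$. Thus $B^*(1/V)\le B+1$.

*Online schedulers.* Suppose $\eta\ge\eta^*-1/V\ge4/9-10/B^2$. Let $x(t)$ be the amount sent, and define the nonnegative loss $\mathcal C(t)=\frac12-\mu(t)+x(t)/G(t)$, with $0/0=0$. By (17) and $e\le17/8$, along a subsequence of horizons the expected average loss is at most

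$$\frac{(10/B^2)(17/8)}{(4/9)\ln2}+o(1)<\frac{70}{B^2}.\tag{18}$$

Put $\lambda=2400$ and $H=(B/\lambda)\ln\ln B$. For $s\ge-\frac12$, define

$$\Omega(s)=(\ln B)\exp\big(-\lambda(s+\tfrac12)/B\big),\qquad \pi(s)=\exp(\Omega(s))/B\le1,$$

and let $\varphi'=-\pi$. Then $\varphi$ is decreasing, convex and 1-Lipschitz, with $\varphi''=\lambda\Omega\pi/B$. For large $B$, $\varphi''$ changes by a factor of at most 2 on any unit interval.

Fix $Q=Q(t)\le H$ and put $s=Q-\frac12$. Then $\Omega(s)\ge1$ and $\varphi''(s)\ge\lambda/B^2$. The Lipschitz property gives

$$\mathcal C(t)+\varphi(Q(t+1))\ge x/G+\varphi(s+x).$$

The right side is at least $\varphi(s+1)$ at level 0. It is at least $\varphi(s)-(\pi(s)-2^k/B)^+$ at level $k\ge1$, and equals $\varphi(s)$ at gain zero. At most $2\Omega(s)$ levels $k\ge1$ have $2^k/B<\pi(s)$.

For an online scheduler, the current channel is independent of the past. Therefore

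$$\begin{aligned}\mathbb E\{\mathcal C(t)+\varphi(Q(t+1))-\varphi(Q)\mid\text{past}\}&\ge\frac{\varphi(s+1)+\varphi(s)}2-\varphi(Q)-\frac{2\Omega(s)\pi(s)}B\\&\ge\Big(\frac1{16}-\frac2\lambda\Big)\varphi''(s)\ge\frac{148}{B^2}.\end{aligned}$$

Sum this over the slots before $Q$ first exceeds $H$, using that $\varphi$ is bounded on $[0,H+1]$. If $Q$ never exceeds $H$ with probability at least $1/2$, the expected loss in $T$ slots is at least $74T/B^2-O(H)$. This contradicts (18) as $T\to\infty$.
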